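# Minimax Variance Estimation and Confidence Intervals from the Path of an Online Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-means methods attach a standard error to averaged stochastic gradient descent (SGD) using nothing but the iterates. Zhu, Chen and Wu obtained the rate $n^{-(1-\alpha)/4}$ online and asked whether it is optimal. Faster estimators have since been found for well-conditioned problems. This paper determines what can be learned from the path of an arbitrary asymptotically linear online estimator when only the size of its linearization remainder is known. For remainders of the size produced by averaged SGD, the rate $n^{-(1-\alpha)/4}$ is minimax. It cannot be improved even for plain SGD on quadratics in two or three dimensions, with the whole trajectory observed. We find the exact minimax constant and the exact second-order length of the shortest honest confidence interval. One recursive estimator, suitably tuned, attains both. A tuning-free estimator adapts to every remainder size at the price $(\log\log n)^{1/4}$, and this price is necessary.

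## 1 Introduction

Many parameters in statistics and machine learning are defined as minimizers $x^*$ of a convex risk $F(x)=\mathbb E f(x,\xi)$. When i.i.d. observations $\xi_k$ arrive one at a time, the standard estimator is the average $\bar x_n$ of the SGD iterates
$$x_k=x_{k-1}-\eta_k\nabla f(x_{k-1},\xi_k),\qquad \eta_k=\eta k^{-\alpha}.\tag{1}$$
Polyak and Juditsky (1992) showed that $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$. Here $\Sigma=A^{-1}SA^{-1}$, $A=\nabla^2F(x^*)$ and $S=\operatorname{Cov}\nabla f(x^*,\xi)$.

Chen et al. (2020) estimated $\Sigma$ by batch means of the iterates. Zhu, Chen and Wu (2023), cited below as ZCW, made the method fully online at the same rate $n^{-(1-\alpha)/4}$, and asked for a lower bound. The same exponent reappeared under Markovian sampling (Roy and Balasubramanian, 2023) and in nonsmooth problems (Jiang et al., 2025).

Recent work suggests that this exponent is an artefact. Wei et al. (2026) reach $n^{-(1-\alpha)/2}\sqrt{\log n}$ by removing bias. Ni and Huo (2026) reach $n^{-(1-\alpha)/2}$ by regressing increments on iterates, and give a matching lower bound; see also Belomestny et al. (2026). These results treat a lower bound on every eigenvalue of $A$ as a constant, and they rely on the form of (1). A user who wants one standard error may know neither the curvature in the nuisance directions nor the details of the optimizer. We ask what can be guaranteed to that user.

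### 1.1 Problem formulation

Let $\hat\theta_1,\hat\theta_2,\dots$ be real estimates of $\theta$, adapted to a filtration $(\mathcal F_k)$, with
$$k(\hat\theta_k-\theta)=D_1+\dots+D_k+R_k,\qquad R_0=0.\tag{2}$$
The $D_k$ are adapted and identically distributed, with mean $0$ and variance $\sigma^2>0$, and $D_k$ is independent of $\mathcal F_{k-1}$. The remainder $R_k$ may depend on the past in any way. We observe only $\hat\theta_1,\dots,\hat\theta_n$, or equivalently
$$X_k=k\hat\theta_k-(k-1)\hat\theta_{k-1}=\theta+D_k+R_k-R_{k-1}.$$
For SGD and a fixed vector $w$, take $\hat\theta_k=w^\top\bar x_k$. Then $X_k=w^\top x_k$ and $\sigma^2=w^\top\Sigma w$.

For a one-dimensional quadratic with curvature $1/\tau$, SGD has $\mathbb ER_k^2\sim\tau\sigma^2/(2\eta_k)$. We assume only that the remainder is no larger than this, in a sense made precise in Section 3.2. Put
$$T=\sum_{k\le n}\eta_k\asymp n^{1-\alpha},\qquad N=T/\tau .$$
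The number $N$ acts as the effective sample size of the path. Our results are as follows.

1. The minimax relative error for $\sigma^2$ is of order $T^{-1/4}$, and the estimator of ZCW attains it.
2. The smallest achievable probability of overshooting, or of undershooting, by a relative amount $tN^{-1/4}$ tends to $\Phi(-t^2/\sqrt{32})$.
3. An honest confidence set is longer than the known-variance interval by a factor at least $1+(\frac34+o(1))(z^2/N)^{1/3}$, where $z$ is the normal quantile. This holds even when the remainder is actually zero, and the constant is sharp.
4. With no knowledge of $\alpha$ or $\tau$, the optimal rate is $(T^{-1}\log\log n)^{1/4}$.

The lower bounds cover all procedures, online or not. The upper bounds are attained online.

Several ingredients have earlier sources. Damerdji (1991) analysed batch means through a bound on an approximation error. Exponentially weighted sums of iterates were used for online variance estimation by Godichon-Baggioni (2019), and related lag windows appear in Phillips et al. (2007). The closest optimality results concern time series. Müller (2007) optimized quadratic estimators under Gaussian contamination. Lazarus et al. (2021) found a size–power frontier among kernel and series tests, and Dou (2024) used least favourable spectra under shape restrictions. Here the remainder is an arbitrary nonlinear, nonstationary process. The overshoot criterion is due to Huber (1968), and matching an estimator to a hardest pair of models follows Donoho (1994).

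### 1.2 Organization and notation

Section 2 defines the estimators, Section 3 states the results, and Section 4 lists open questions. Proofs are in the appendices.

We write $\|\cdot\|_p$ for the $L^p$ norm, and $O_{L^p}(a)$ for a random variable with $L^p$ norm $O(a)$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $\mathbf 1$ is the vector of ones. Positive constants $c,C$ may change from line to line. We set $n_0=\lceil n/\log n\rceil$, $\ell=\log\log n$ and $z=\Phi^{-1}(1-q/2)$ for a fixed $q\in(0,1)$.

## 2 Online Approach

### 2.1 Leaky batch means

A batch sum is reset to zero at chosen times. We instead let it leak, at a rate proportional to the step size. Choose $K>0$, which plays the role of the number of batches, and a starting time $n_1$ with $n_0\le n_1=o(n)$. Put $\lambda=K/T$ and $\gamma_k=\lambda\eta_k$. Starting from zero at time $n_1$, update
$$W_k=(1-\gamma_k)W_{k-1}+X_k,\qquad l_k=(1-\gamma_k)l_{k-1}+1,\qquad v_k=(1-\gamma_k)^2v_{k-1}+1 .$$
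The estimator is
$$\hat\sigma_n^2=\frac1V\sum_{n_1<k\le n}\gamma_k^2\,(W_{k-1}-l_{k-1}\hat\theta_n)^2,\qquad V=\sum_{n_1<k\le n}\gamma_k^2\Big(v_{k-1}-\frac{l_{k-1}^2}{n}\Big).\tag{3}$$
After expanding the square, four running sums suffice. For vector iterates, outer products give a covariance matrix estimate whose quadratic form at $w$ is (3).

We will show that the relative error of (3) consists of a normal term with variance $2/K$ and a term of size at most about $\sqrt{K/N}$. This determines every choice of $K$ below.

#### 2.1.1 Unknown sample size

The theorems need $K$ only up to a factor $1+o(1)$. Let $h_j=\lceil e^{j/\log j}\rceil$ for $j\ge3$. At time $\lceil h_j/\log h_j\rceil$, start a copy of (3) tuned to sample size $h_j$. Report that copy for $h_{j-1}<n\le h_j$, and then discard it. Since $h_j/h_{j-1}\to1$, all results for (3) hold for this version. It keeps $O(\ell^2)$ numbers and does not need $n$ in advance.

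#### 2.1.2 A version without tuning

Let $b$ range over the powers of two in $[\log n,n/\log n]$. Cut time into $M_b=\lfloor n/(3b)\rfloor$ groups, each made of three consecutive blocks of length $b$. Let $s_{i1},s_{i2},s_{i3}$ be the averages of $k\hat\theta_k$ over the blocks of group $i$, and put
$$\tilde\sigma_b^2=\frac{1}{M_b(b+b^{-1})}\sum_{i\le M_b}(s_{i1}-2s_{i2}+s_{i3})^2,\qquad I_b=\Big[\log\tilde\sigma_b\pm5\sqrt{\ell/M_b}\Big].\tag{4}$$
Report $\tilde\sigma=\tilde\sigma_{\hat b}$, where $\hat b$ is the smallest $b$ with $\bigcap_{b'\ge b}I_{b'}\ne\emptyset$. This can be maintained online with $O(\log n)$ numbers. The statistic is a form of the modified Allan variance (Allan and Barnes, 1981). The selection rule is that of Lepski (1990), in the version of Goldenshluger and Nemirovski (1997).

### 2.2 Statistical inference

For a small fixed $\iota>0$, we use the interval
$$\hat\theta_n\pm z\,\hat\sigma_n\sqrt{\frac{1+\omega}{n}},\qquad \omega=\sqrt{\frac KN}+\frac{1+z^2+\iota}{2K}.\tag{5}$$
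The first part of $\omega$ covers the worst effect of the remainder. The second is essentially Student's correction for $K$ degrees of freedom, as in Sun et al. (2008).

## 3 Theoretical Results

### 3.1 Preamble: one weakly curved direction

Suppose that $A$ has a small eigenvalue $\lambda$ whose eigenvector is almost orthogonal to $w$. Tilt that eigenvector by an angle $\phi$. If the noise in the two directions is correlated, $\sigma^2$ changes by order $\phi/\lambda$. The trajectory carries information of order $\phi^2T/\lambda$ about the tilt. The remainder keeps its usual size as long as $\phi^2\lesssim\lambda^3$. Taking $\lambda=T^{-1/2}$ and $\phi\asymp T^{-3/4}$ leads to the following result.

**Proposition 3.1.** *Let $\alpha\in(1/2,1)$ and $w=e_1$. For all large $n$ there are two SGD problems with quadratic objectives and the following properties.*

1. *They have the same minimizer, starting point and Gaussian gradient noise. Their Hessians have eigenvalues in $[T^{-1/2},1/(2\eta)]$.*
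2. *Both satisfy (2) with $\sigma^2=\Sigma_{11}$ and $\max_{k\le n}\|R_k\|_8\le C\sigma n^{\alpha/2}$.*
3. *Every function $\hat\sigma^2$ of the whole trajectory $(x_0,\dots,x_n)$ satisfies $\mathbb P(|\hat\sigma^2/\sigma^2-1|>cT^{-1/4})\ge1/3$ under one of them.*

*For $\alpha\le2/3$ the dimension is two and the noise is additive. For $\alpha>2/3$ the dimension is three and the noise depends on the state.*

The smallest eigenvalue tends to zero here, so there is no conflict with Ni and Huo (2026). Still, $\lambda T\to\infty$, so the run lasts many relaxation times in every direction.

### 3.2 Assumptions

Fix $\alpha\in(0,1)$, $\eta>0$ and $\tau>0$. For a general estimator, $\eta_k=\eta k^{-\alpha}$ is simply a scale for the remainder. Let $\kappa$ be any constant that is large enough in terms of $\alpha,\eta,\tau$.

**Assumption 1.** Expansion (2) holds with $\|D_1\|_{8/\alpha}\le\kappa\sigma$ and $\max_{k\le n}\|R_k\|_8\le\kappa\sigma\eta_n^{-1/2}$.

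**Assumption 2.** $\mathbb P(\rho_n^2>\tau)\le T^{-1/2}$, where
$$\rho_n^2=\frac{2}{\sigma^2T}\sum_{n_0<k\le n}\eta_k^2R_{k-1}^2 .$$

Let $\mathcal P_n$ be the class of models satisfying Assumption 1, with $\theta$ and $\sigma$ arbitrary. Let $\mathcal P_n(\tau)$ be the subclass that also satisfies Assumption 2; we allow the value $0$ in this notation. The first assumption fixes the order of the remainder, and the second fixes its constant. Neither involves dimension, convexity or mixing.

**Proposition 3.2.** *In (1), let $F$ be strongly convex with $|\nabla F(x)-A(x-x^*)|\le C|x-x^*|^2$. Suppose that, for all $p$, $\nabla f(x^*,\xi)\in L^p$ and $\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|_p\le C_p|x-x^*|$. Let $\alpha>2/3$, or let $F$ be quadratic and $\alpha>1/2$. Put $u=A^{-1}w$, assume $u^\top Su>0$, and define*
$$\tau_w=\frac{2u^\top\Gamma u}{u^\top Su},\qquad\text{where } A\Gamma+\Gamma A=S .$$
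*If $\tau>\tau_w$, the path $w^\top\bar x_k$ belongs to $\mathcal P_n(\tau)$ for some $\kappa$ and all large $n$.*

Thus $\tau$ bounds a relaxation time of the chosen functional, which can be far smaller than $1/\lambda_{\min}(A)$. For non-quadratic $F$ and $1/2<\alpha\le2/3$, the proof gives only $\|R_k\|_p\lesssim k^{1-\alpha}$. Assumption 1 then holds with $2-2\alpha$ in place of $\alpha$.

### 3.3 Minimax variance estimation

All infima are over measurable functions of the observed path.

**Theorem 3.3.** *We have*
$$\inf_{\hat\sigma}\sup_{\mathcal P_n}\mathbb E\,|\hat\sigma^2/\sigma^2-1|\asymp n^{-(1-\alpha)/4}.$$
*The non-overlapping estimator of ZCW, with batches starting at the times $\lfloor m^{2/(1-\alpha)}\rfloor$, attains this rate.*

For the exact constant, define
$$\mathcal R_n(\hat\sigma,t)=\sup_{\mathcal P_n(\tau)}\ \max_{\pm}\ \mathbb P\big\{\pm(\hat\sigma^2/\sigma^2-1)>tN^{-1/4}\big\}.$$

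**Theorem 3.4.** *For every $t>0$,*
$$\lim_{n\to\infty}\ \inf_{\hat\sigma}\mathcal R_n(\hat\sigma,t)=\Phi\big(-t^2/\sqrt{32}\big).$$
*Estimator (3) with $K\sim t^2\sqrt N/4$ attains the limit.*

The next theorem removes the need to know the size of the remainder.

**Theorem 3.5.** *(a) Assume only (2) and $\|D_1\|_6\le\kappa\sigma$. Let $\Delta_n^2=(n\sigma)^{-2}\sum_{k\le n}R_k^2$. Outside an event whose probability tends to zero uniformly, $\Delta_n\le1/\log n$ implies*
$$|\tilde\sigma^2/\sigma^2-1|\le C\Big\{(\ell\Delta_n^2)^{1/4}+\sqrt{\ell\log n/n}\Big\}.$$
*In particular, for every $\alpha$ the error is $O_{\mathbb P}((\ell/T)^{1/4})$ uniformly on $\mathcal P_n$.*

*(b) Fix $0<\alpha_-<\alpha_+<1$ and a large $\kappa$. There is $c>0$ with the following property for large $n$. For every estimator there are $\alpha\in[\alpha_-,\alpha_+]$ and a model in the corresponding class $\mathcal P_n$ such that*
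$$\mathbb P\big\{|\hat\sigma^2/\sigma^2-1|>c(\ell n^{\alpha-1})^{1/4}\big\}\ge1/3 .$$

### 3.4 Shortest honest confidence intervals

Call a confidence set $\mathcal C$ *honest* if $\mathbb P(\theta\in\mathcal C)\ge1-q$ throughout $\mathcal P_n(\tau)$. We measure its length on a possibly easier class. For $0\le\tau_0\le\tau$, let
$$\mathcal L_n=\inf_{\mathcal C\text{ honest}}\ \sup_{\mathcal P_n(\tau_0)}\frac{\mathbb E|\mathcal C|}{2z\sigma/\sqrt n},\qquad N_*=\frac{T}{(\sqrt\tau+\sqrt{\tau_0})^2}.$$

**Theorem 3.6.** *We have*
$$\mathcal L_n=1+\Big(\frac34+o(1)\Big)\Big(\frac{z^2}{N_*}\Big)^{1/3}.$$
*With $K\sim(z^4N_*)^{1/3}$, interval (5) is honest for large $n$ and attains this expansion with $\frac34+\frac{\iota}{4z^2}$ in place of $\frac34$.*

So a variance that is uncertain at order $N^{-1/4}$ costs only $N^{-1/3}$ in length. Comparing $\tau_0=0$ with $\tau_0=\tau$ shows that an honest interval can reduce this cost by at most a factor $2^{2/3}$ on easy problems.

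The hardest models in these classes can be taken to be plain SGD.

**Theorem 3.7.** *Let $\alpha>1/2$.*

*(a) Theorem 3.4, and Theorem 3.6 with $\tau_0>0$, remain true when the classes are restricted to paths $w^\top\bar x_k$ of (1) for quadratic objectives on $\mathbb R^3$.*

*(b) Suppose an estimator has relative error $o_{\mathbb P}(T^{-1/4})$ for SGD with loss $\mu(x-\xi)^2/2$, where $\xi\sim N(0,1)$, $x_0=0$ and $\mu>1/\tau$ is fixed. Then $\mathcal R_n(\hat\sigma,t)\to1$ for every $t$.*

Part (b) applies to the faster batch-means variants mentioned in Section 1. Their gain on well-conditioned problems forces a worst-case error of larger order than that of the ZCW estimator.

## 4 Conclusion and Future Work

The size of the linearization remainder determines how much a path reveals about its own variance. The exponent $(1-\alpha)/4$ is the correct one when nothing else is known, and a recursive estimator is as good as any offline procedure, including the constant.

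Three questions remain open. When all coordinates are observed in a fixed dimension, we have found the rate but not the constant. Extending (2) to martingale differences would cover Markovian data. Finally, it would be useful to have an analogue of Theorem 3.6 for the fixed-width stopping rules proposed by ZCW.

## Appendix A. Technical Lemmas

The estimators are equivariant under shifts and rescaling, so we take $\theta=0$ and $\sigma=1$ in all upper bounds. Every statement holds along any sequence of models in the class, and hence uniformly.

Sums without limits run over $n_1<k\le n$. Put $\pi_j^k=\prod_{i=j+1}^k(1-\gamma_i)$ and $\bar\gamma=\gamma_{n_1+1}\le\gamma_n\log n$. For sequences $a,b$, define
$$\langle a,b\rangle=\sum\gamma_k^2a_{k-1}b_{k-1},\qquad [a]^2=\langle a,a\rangle,\qquad B(a,b)=\gamma_na_nb_n+\sum_{n_1<k<n}(\gamma_k-\gamma_{k+1})a_kb_k .$$
The weights in $B$ are nonnegative and add up to $\bar\gamma$. If $a_{n_1}=0$, summation by parts gives
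$$\sum\gamma_k(a_kb_k-a_{k-1}b_{k-1})=B(a,b).\tag{6}$$
Note that $\sum\gamma_k\sim K$, and that $K\lesssim\sqrt T$ implies $\bar\gamma K\to0$.

We use three standard facts.

- **Burkholder's inequality.** Martingale differences satisfy $\|\sum d_k\|_p^2\le C_p\sum\|d_k\|_p^2$ for $p\ge2$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_p\le p\|Y\|_2$ for $p\ge2$.
- **Sakhanenko's coupling** (see Shao, 1995). For $p>2$, standardized i.i.d. variables $D_j$ can be coupled with i.i.d. standard normal $\zeta_j$ so that $\mathbb E\max_{k\le n}|\sum_{j\le k}(D_j-\zeta_j)|^p\le C_p\,n\,\mathbb E|D_1|^p$.

Let $U_k=\sum_{n_1<j\le k}\pi_j^kD_j$ and $\bar D=n^{-1}\sum_{j\le n}D_j$. Define $Y=[U-l\bar D]^2/V-1$, the error of (3) when $R=0$.

**Lemma A.1.** *Suppose $\|D_1\|_8\le\kappa$, $K\ge n^c$ and $\bar\gamma K\to0$. Then $V\sim K/2$ and $[U]^2=V+O_{L^4}(\sqrt K)$. Moreover $\mathbb EY=0$, $\mathbb EY^2\sim2/K$ and $\sqrt{K/2}\,Y\Rightarrow N(0,1)$.*

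*Proof.* By induction, $v_k\le l_k\le1/\gamma_k$. Hence $\|U_k\|_8\lesssim\gamma_k^{-1/2}$, $[U]=O_{L^8}(\sqrt K)$, $[l]^2\le n$ and $B(U,U)=O_{L^4}(\log n)$. By (6),
$$\sum\gamma_k^2(2-\gamma_k)U_{k-1}^2=\sum\gamma_kD_k^2+2M-B(U,U),\qquad M=\sum\gamma_k(1-\gamma_k)U_{k-1}D_k .$$
Since $\bar\gamma K\to0$, this gives
$$[U]^2=\tfrac12\sum\gamma_k+M+O_{L^4}(\log n),\qquad M=O_{L^4}(\sqrt K).$$
The predictable variation of $M$ is $(1+o(1))[U]^2$, and its ratio to $K/2$ tends to $1$ in $L^2$. The fourth moments of the increments of $M$ add up to $O(\bar\gamma K)$. Therefore $\mathbb EM^2\sim K/2$, and the martingale central limit theorem gives $M/\sqrt{K/2}\Rightarrow N(0,1)$.

The coefficient of $D_j$ in $\langle U,l\rangle$ lies between $0$ and $\sum_{k>j}\gamma_k\pi_j^{k-1}\le1$. So $\langle U,l\rangle=O_{L^8}(\sqrt n)$ and $[U-l\bar D]^2=[U]^2+O_{L^4}(1)$. Finally, $\operatorname{Var}(U_k-l_k\bar D)=v_k-l_k^2/n$, so $V=\mathbb E[U-l\bar D]^2$. Thus $V=\frac12\sum\gamma_k+O(\log n)$ and $VY=M+O_{L^4}(\log n)$. ∎

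**Lemma A.2.** *Under Assumption 1, if $T^{1/3}\lesssim K\lesssim T^{1/2}$, then*
$$|\hat\sigma_n^2-1-Y|\le\{(1+o(1))\rho_n+\Xi\}\sqrt{K/T},\qquad \|\Xi\|_{8/3}\lesssim K^{-1/2}\log n,$$
*where the $o(1)$ term is deterministic.*

*Proof.* Let $c_{n_1}=R_{n_1}$ and $c_k=(1-\gamma_k)c_{k-1}+\gamma_kR_{k-1}$. Put $r=R-c$. Induction gives $W=U+r$, so
$$V\hat\sigma_n^2=\big[(U-l\bar D)+(r-lR_n/n)\big]^2.\tag{7}$$
Let $h=\kappa(\bar\gamma/\eta_n)^{1/2}\lesssim(K\log n/T)^{1/2}$. Each $c_k$ is a convex combination of values of $R$. Hence $[R]$, $[c]$ and $[r]$ are $O_{L^8}(h\sqrt K)$. Also $[lR_n/n]=O_{L^8}(h/\sqrt K)$, because $n\bar\gamma\gtrsim K$. Expanding (7),
$$V(\hat\sigma_n^2-1-Y)=2\langle U,r\rangle+O_{L^4}(h\sqrt K+h^2K).$$

Bounding $\langle U,r\rangle$ directly would lose the constant. Instead, note that
$$U_kc_k=(1-\gamma_k)^2U_{k-1}c_{k-1}+\gamma_k(1-\gamma_k)U_{k-1}R_{k-1}+c_kD_k .$$
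Substituting this in (6) gives
$$2\langle U,r\rangle=\langle U,R\rangle+B(U,c)+\sum\gamma_k^3U_{k-1}r_{k-1}-\sum\gamma_kc_kD_k .$$
The second and third terms on the right are $O_{L^4}(h\sqrt{\log n})$ and $O_{L^4}(h\bar\gamma K)$. Because the estimator is online, $c_k$ is $\mathcal F_{k-1}$-measurable. The last term is therefore a martingale, of size $O_{L^4}(h\sqrt K)$.

By Lemma A.1, $[U]=\sqrt V+O_{L^4}(1)$. Hence $|\langle U,R\rangle|\le\sqrt V[R]+O_{L^{8/3}}(h\sqrt K)$. By the definition of $\rho_n$, $[R]\le\rho_nK/\sqrt{2T}$. Divide by $V\sim K/2$ and use $\sqrt{K/T}\lesssim K^{-1/2}$. ∎

## Appendix B. The Linear Gaussian Case

This appendix constructs the hardest models. We take $n_1=n_0$ in the definition of $[\cdot]$. Let $\gamma_k=\lambda\eta_k$, $K=\lambda T$ and $k_0=(\lambda\eta)^{-1/(1-\alpha)}$. Then $1/\gamma_k=k_0^{1-\alpha}k^\alpha$ and $K\asymp(n/k_0)^{1-\alpha}$.

Let $\zeta_k$ be i.i.d. $N(0,1)$, and let $m\ge0$ be an integer with $\gamma_{m+1}\le1$. Put $s_k=0$ for $k\le m$, and
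$$s_k=(1-\gamma_k)s_{k-1}+\gamma_k\zeta_k\quad(k>m),\qquad J_k=\sum_{j\le k}(s_{j-1}-\zeta_j).\tag{8}$$
Let $H$ be the strictly lower triangular $n\times n$ matrix with $(H\zeta)_k=s_{k-1}$.

**Lemma B.1.** *Assume $K\ge n^c$.*

*(a) If $\alpha>1/2$, then $\max_{k\le n}\mathbb EJ_k^2\lesssim\gamma_n^{-1}+m+k_0^{2\alpha}$ and $\sum_{k\le n}\mathbb Es_k^2\lesssim K+\lambda^2k_0\,1\{m<k_0\}$.*

*(b) If $k_0\le m\lesssim k_0$ and $\bar\gamma K\to0$, then $\max_{k\le n}\mathbb EJ_k^2\le(1+o(1))/\gamma_n$. Moreover $\mathbb P\{[J]^2>(1+\iota)K/2\}=O(1/n)$ for every $\iota>0$.*

*(c) If $m=\lceil k_0\rceil\to\infty$, then $\|H\|_{\rm op}\lesssim1$, $\|H\|_F^2\sim K/2$ and $|H\mathbf 1-\mathbf 1|^2=o(n)$.*

*Proof.* For $j\ge\max(m,1)$, let $g_j=\sum_{i\ge j}\pi_j^i$ and $\beta_j=\gamma_jg_j-1$. The weights $\gamma_{i+1}\pi_j^i$, $i\ge j$, form a probability distribution under which $i+1$ has mean $j+g_j$ and $1/\gamma_{i+1}$ has mean $g_j$. Jensen's inequality gives $g_j\le k_0^{1-\alpha}(j+g_j)^\alpha$. It follows that $g_j\lesssim\max(k_0,1/\gamma_j)$ and $\beta_j\le g_j/j$. Hence
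$$\beta_j\lesssim(k_0/j)^{1-\alpha}\quad(j\ge k_0),\qquad \beta_j\lesssim(k_0/j)^{\alpha}\quad(j<k_0).$$
For $0<c<\min(\alpha,1-\alpha)$, we obtain
$$\sum_{\max(k_0,m)\le j\le n}\beta_j^2\lesssim\sum_{j\le n}(k_0/j)^{1-\alpha+c}\lesssim\gamma_n^{-1}(k_0/n)^c.\tag{9}$$

Collecting coefficients in (8) gives $J_k=-U_k^\circ+E_k$, where
$$U_k^\circ=\sum_{m<j\le k}\pi_j^k\zeta_j,\qquad E_k=-\sum_{j\le\min(m,k)}\zeta_j+\sum_{m<j<k}\zeta_j\sum_{i=j}^{k-1}(\gamma_j-\gamma_{i+1})\pi_j^i .$$
The inner sum lies in $[0,\beta_j]$. So $\mathbb E(U_k^\circ)^2\le1/\gamma_k$ and $\mathbb EE_k^2\le m+\sum_{m<j\le n}\beta_j^2$.

(a) The first bound follows from (9) and $\sum_{j<k_0}(k_0/j)^{2\alpha}\lesssim k_0^{2\alpha}$. The second follows from $\sum_{k\le n}\mathbb Es_k^2\le\sum_{m<j\le n}\gamma_j^2g_j$ and $\sum_j\eta_j^2<\infty$.

(b) Now $m\lesssim k_0=\gamma_n^{-1}(k_0/n)^\alpha$, so $\mathbb EE_k^2\lesssim n^{-c}/\gamma_n$. This proves the first claim and shows that $\mathbb E[E]^2\lesssim Kn^{-c}$. For $k\ge n_0$ we have $U_k^\circ=U_k+\pi_{n_0}^kU^\circ_{n_0}$, where $U$ is built from $D=\zeta$. Therefore $\mathbb E[U^\circ-U]^2\le1$. The second claim follows from Lemma A.1, hypercontractivity and Markov's inequality with a high moment.

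(c) The nonzero entries of $H$ are $H_{kj}=\gamma_j\pi_j^{k-1}$ for $m<j<k$. For $k>m$, row $k$ sums to $1-\pi_m^{k-1}$. Column $j$ sums to at most $1+\beta_j\lesssim1$. Schur's test bounds $\|H\|_{\rm op}$. Also $|H\mathbf 1-\mathbf 1|^2\le m+g_m\lesssim k_0=o(n)$.

Telescoping gives $\sum_{i=j}^{n-1}\gamma_{i+1}(2-\gamma_{i+1})(\pi_j^i)^2=1-(\pi_j^n)^2$. So column $j>m$ has squared norm $\frac12\gamma_j\{1+O(\pi_j^n+\beta_j+\gamma_j)\}$. Summed over $j$, the errors are $O(1+\log n+K/k_0)=o(K)$. Since $\sum_{j\le m}\gamma_j\lesssim1$, the claim on $\|H\|_F$ follows. ∎

From now on let $T^{1/3}\lesssim K\lesssim T^{1/2}$, $m=\lceil k_0\rceil$ and $e=O(\sqrt\lambda)$. Let $Q_{\theta,e}$ be the model
$$X=\theta\mathbf 1+(I+eH)\zeta .\tag{10}$$
It satisfies (2) with $D_k=(1+e)\zeta_k$, $\sigma=1+e$ and $R_k=eJ_k$.

**Lemma B.2.** *(a) If $\limsup e^2/\lambda<\tau$, then $Q_{\theta,e}\in\mathcal P_n(\tau)$ for large $n$. Also $Q_{\theta,0}\in\mathcal P_n(0)$.*

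*(b) Let $L=dQ_{0,e'}/dQ_{0,e}$ and $\chi=(e'-e)^2K/2$. Under $Q_{0,e}$, if $\chi\to v\in(0,\infty)$, then $\log L\Rightarrow N(-v/2,v)$. If $\chi\to0$, then $\mathbb E(L-1)^2\sim\chi$ and $\mathbb E|L-1|^3\lesssim\chi^{3/2}$.*

*(c) Under $Q_{\theta,e}$, the law of $X^\circ=X-\bar X\mathbf 1$ does not depend on $\theta$. Given $X^\circ$, $\bar X$ is normal with mean $\theta+b(X^\circ)$, for a function $b$ free of $\theta$, and standard deviation $\varsigma=(1+e+o(e))/\sqrt n$.*

*Proof.* (a) We have $\rho_n^2=\{e^2/(\sigma^2\lambda)\}\cdot2[J]^2/K$. Apply Lemma B.1(b), noting that $R_k$ is Gaussian.

(b) Let $G=(e'-e)(I+e'H)^{-1}H$. It is strictly lower triangular, with $\|G\|_{\rm op}\to0$ and $\|G\|_F^2\sim\chi$. Since $\det(I+eH)=\det(I+e'H)=1$,
$$\log L=\zeta^\top G\zeta-\tfrac12|G\zeta|^2.$$
The first term has mean $0$ and variance $\|G\|_F^2$. The variable $|G\zeta|^2$ has mean $\|G\|_F^2$ and variance $o(\chi)$. If $\chi\to v$, diagonalize $G+G^\top$ and apply Lindeberg's theorem. If $\chi\to0$, then $\|\log L\|_2^2\sim\chi$, and hypercontractivity gives
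$$\|L-1-\log L\|_3\le\sum_{j\ge2}\frac{(3j\|\log L\|_2)^j}{j!}=O(\chi).$$

(c) Restrict the density of $X$ to a line with direction $\mathbf 1$. This gives the stated form, with $\varsigma^{-1}=|(I+eH)^{-1}\mathbf 1|$. Now apply Lemma B.1(c) to the identity
$$(1+e)(I+eH)^{-1}\mathbf 1=\mathbf 1+e(I+eH)^{-1}(\mathbf 1-H\mathbf 1).\qquad∎$$

**Lemma B.3.** *Let $\alpha>1/2$, $|\theta|\le1$, and fix $\mu>0$. There is an SGD problem on $\mathbb R^3$ with quadratic objective, $w^\top x^*=\theta$ and $w^\top\Sigma w=(1+e)^2$, for which $y_k=w^\top x_k$ satisfies*
$$y_0=0,\qquad y_k=(1-\mu\eta_k)y_{k-1}+\mu\eta_k(\theta+\zeta_k+es_{k-1}).\tag{11}$$
*If $\mu^{-1/2}+\limsup|e|/\sqrt\lambda<\sqrt\tau$, its path belongs to $\mathcal P_n(\tau)$ for large $n$, uniformly in $\theta$.*

*Proof.* The numbers $\pi_0^k$ decrease strictly to $0$. Choose a smooth $\varphi$ that equals $0$ near $[\pi_0^{m-1},\infty)$ and $1$ near $(-\infty,\pi_0^m]$. Let $p=\mu e/(\mu-\lambda)$, $w=(1,1,0)$ and $x_0=(0,0,1)$. For $x=(x^{(1)},x^{(2)},x^{(3)})$, put
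$$f(x,\zeta)=\tfrac\mu2(x^{(1)}-\theta)^2+\tfrac\lambda2(x^{(2)})^2+\tfrac\lambda2(x^{(3)})^2-\zeta\big\{\mu x^{(1)}+\lambda p\,\varphi(x^{(3)})(x^{(2)}-x^{(1)})\big\}.$$
Since $\varphi'$ vanishes at every $\pi_0^k$, we have $x_k^{(3)}=\pi_0^k$. The only role of this coordinate is to switch on part of the noise after step $m$. Then $x_k^{(2)}=ps_k$, and adding the first two recursions gives (11). The linear term is $D_k=(1-\lambda p/\mu+p)\zeta_k=(1+e)\zeta_k$.

Write $y=y^\circ+ps-(\lambda p/\mu)\tilde s$. Here $y^\circ$ is (11) with $e=0$, and $\tilde s$ is (8) with $\mu$ in place of $\lambda$. Up to terms bounded in every $L^r$, the three parts contribute the following remainders.

- The first contributes the sequence $J$ of (8), with $\mu$ in place of $\lambda$ and a large constant in place of $m$.
- The second contributes $pJ$.
- By Lemma B.1(a), the third contributes Gaussian variables of variance $O(\lambda^2p^2(n^\alpha+m))=O(\lambda^2n^\alpha)$, which are negligible.

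Apply Lemma B.1(b) to the first two. This gives Assumption 1, and shows that $\rho_n\le\mu^{-1/2}+|e|/\sqrt\lambda+\iota$ with probability $1-O(1/n)$ for every $\iota>0$. ∎

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 3.4

*Upper bound.* For the stated $K$, $\sqrt{\tau K/T}\sim\frac t2N^{-1/4}$ and $\sqrt{K/2}\sim\frac{t}{\sqrt8}N^{1/4}$. By Lemmas A.1 and A.2, for every $\iota>0$,
$$\mathbb P\{\pm(\hat\sigma_n^2-1)>tN^{-1/4}\}\le\mathbb P\{\pm Y>(\tfrac t2-\iota)N^{-1/4}\}+o(1)\to\Phi\big(-(\tfrac t2-\iota)\tfrac t{\sqrt8}\big).$$
Let $\iota\to0$.

*Lower bound.* Fix $t'>t$ and $0<\tau'<\tau$. Let $e=\frac{t'}2N^{-1/4}$ and $\lambda=e^2/\tau'$. Both $Q_{0,e}$ and $Q_{0,-e}$ lie in $\mathcal P_n(\tau)$. For large $n$,
$$(1-e)^2(1+tN^{-1/4})<(1+e)^2(1-tN^{-1/4}).$$
Comparing $\hat\sigma^2$ with a number between the two sides gives a test whose two error probabilities are at most $\mathcal R_n(\hat\sigma,t)$. Lemma B.2(b) applies with $v=2e^2K=t'^4\tau/(8\tau')$. By the Neyman–Pearson lemma, the smallest possible sum of errors tends to $2\Phi(-\sqrt v/2)$. Let $t'\downarrow t$ and $\tau'\uparrow\tau$. ∎

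### C.2 Proof of Theorem 3.3

The lower bound follows from Theorem 3.4. The ZCW estimator is $n^{-1}\sum_j(P_j+P_j')^2$, summed over $M\asymp\sqrt T$ batches of lengths $n_j\lesssim n/M$. Here $P_j$ is the sum of the $D_k$ in batch $j$. The term $P_j'$ is the increment of $R$ over that batch, minus $n_j(\bar D+R_n/n)$.

The variable $n^{-1}\sum_jP_j^2$ has mean $1$ and variance $O(1/M)$. Also $n^{-1}\sum_j\mathbb EP_j'^2\lesssim M/T+1/M$. By Cauchy–Schwarz, the mean absolute error is $O(T^{-1/4})$. ∎

### C.3 Proof of Theorem 3.5

(a) In $s_{i1}-2s_{i2}+s_{i3}$, the $X_k$ of the three blocks have coefficients $-x$, $2x-1$ and $1-x$, for $x=0,1/b,\dots,(b-1)/b$. All other coefficients are zero. The coefficients sum to $0$, and their squares sum to $b+b^{-1}$.

Let $\sigma_b^\circ$ be (4) computed with $R=0$. Its square is an average of $M_b$ i.i.d. variables with mean $1$, variance $2+O(1/b)$ and bounded third moments. By the Berry–Esseen theorem,
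$$\mathbb P\big\{|\sigma_b^\circ-1|>3\sqrt{\ell/M_b}\big\}\le2e^{-2\ell}+CM_b^{-1/2}.$$
These bounds sum to $o(1)$ over the grid. Work on the event where no such deviation occurs.

Since $\tilde\sigma_b$ is a seminorm of the path,
$$|\tilde\sigma_b-\sigma_b^\circ|\le\Big(\frac{6}{b^2M_b}\sum_{k\le n}R_k^2\Big)^{1/2}\le C_1\Delta_n\sqrt{M_b}.$$
Let $b^*$ be the smallest grid value with $C_1\Delta_nM_b\le\sqrt\ell$. It exists for large $n$ if $\Delta_n\le1/\log n$. It satisfies $M_{b^*}\gtrsim\min(\sqrt\ell/\Delta_n,\,n/\log n)$.

For $b\ge b^*$ we have $|\tilde\sigma_b-1|\le4\sqrt{\ell/M_b}=o(1)$, so $0\in I_b$. Hence $\hat b\le b^*$, and $I_{\hat b}$ meets $I_{b^*}$. Therefore $|\log\tilde\sigma|\le15\sqrt{\ell/M_{b^*}}$, which gives the bound. On $\mathcal P_n$ we have $\mathbb E\Delta_n^2\lesssim1/T$, which gives the last claim.

(b) We use the second-moment method. Take $I_n=\lceil\sqrt{\log n}\rceil$ equally spaced values $\alpha_-=\alpha_1<\dots<\alpha_{I_n}=\alpha_+$. Put $e_j^4=\ell n^{\alpha_j-1}/20$ and $a_j=e_j^2n^{-\alpha_j}$, so that $na_je_j^2=\ell/20$.

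Let $Q_j$ be (10) with $\theta=0$, $e=e_j$, $m=0$ and constant leak $\gamma_k\equiv a_j$. Then $R_k=-e_js_k/a_j$ has variance at most $n^{\alpha_j}$, so $Q_j$ lies in the class for $\alpha_j$. The model $Q_0=N(0,I)$ lies in every class.

The covariance of $Q_j$ is $I+\Omega_j$, where $\Omega_j=e_j(H+H^\top)+e_j^2HH^\top$. This matrix has entries in $[0,3e_ja_j]$ and row sums at most $3e_j$. Hence $\operatorname{tr}(\Omega_i\Omega_j)^r\le na_i(9e_ie_j)^r$. Let $L_j=dQ_j/dQ_0$. For $a_i\le a_j$, a Gaussian integral gives
$$\log\mathbb E_0L_iL_j=-\tfrac12\log\det(I-\Omega_i\Omega_j)\le9na_ie_ie_j=\tfrac9{20}\,\ell\sqrt{a_i/a_j}.$$
For $i=j$ this shows $\mathbb E_0L_j^2=o(I_n)$. For $i\ne j$, $a_i/a_j\le e^{-c\sqrt{\log n}}$, so the right side tends to $0$. Thus $I_n^{-1}\sum_jL_j\to1$ in $L^2(Q_0)$.

Suppose an estimator has relative error at most $e_1/4$ under $Q_0$, and at most $e_j/4$ under each $Q_j$, always with probability at least $2/3$. The event $\{\hat\sigma^2\le1+e_1/4\}$ then has probability at least $2/3$ under $Q_0$ and at most $1/3$ under every $Q_j$. This contradicts the previous paragraph. ∎

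### C.4 Proof of Theorem 3.6

Let $K\sim(z^4N_*)^{1/3}$, $\epsilon=\sqrt{\tau K/T}$ and $\epsilon_0=\sqrt{\tau_0K/T}$. Then
$$\epsilon+\epsilon_0\sim z^2/K\sim(z^2/N_*)^{1/3}.\tag{12}$$

**Step 1: Coverage of (5).** By Assumption 2, Lemma A.2 and Markov's inequality, with probability $1-o(1/K)$ we have
$$\rho_n^2\le\tau,\qquad \Xi\le K^{-1/20},\qquad |R_n|\le\sqrt n\,T^{-2/5}.$$
On this event $\hat\sigma_n^2\ge1+Y-\epsilon-o(1/K)$ and $\sqrt n|\hat\theta_n|\le|Z|+o(1/K)$, where $Z=\sqrt n\bar D$. The error terms are deterministic, so it remains to study $(Z,Y)$, which depends only on the $D_j$.

Let $\Lambda$ be the maximal error in Sakhanenko's coupling with $p=8/\alpha$. Then $\mathbb P(\Lambda>n^{\alpha/4})\lesssim1/n$. Replacing $D$ by $\zeta$ changes $Z$ by at most $\Lambda/\sqrt n$. Treating the coupling error as a remainder in (7), we see that it changes $\sqrt{1+Y}$ by at most
$$C\Lambda\sqrt{\bar\gamma}\lesssim\Lambda K^{-1}n^{-\alpha/2}\sqrt{\log n}.$$
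Both changes are $o(1/K)$ when $\Lambda\le n^{\alpha/4}$.

For Gaussian variables, $Y$ is a function of the $\zeta_j-\bar\zeta$ and so is independent of $Z$. Hypercontractivity gives $\mathbb EY^4\lesssim K^{-2}$, so the event $|Y|>1/2$ is negligible. Let $F_1$ be the $\chi_1^2$ distribution function, which satisfies $xF_1''(x)=-\frac12(1+x)F_1'(x)$. By Taylor expansion and Lemma A.1, the coverage is at least
$$\mathbb EF_1\big(z^2(1+\omega)(1+Y-\epsilon-o(1/K))\big)-o(1/K)=1-q+z^2F_1'(z^2)\Big(\omega-\epsilon-\frac{1+z^2}{2K}\Big)+o(1/K).$$
The last bracket equals $\iota/(2K)$. So (5) is honest for large $n$.

**Step 2: Length of (5).** On $\mathcal P_n(\tau_0)$ we have $\|\rho_n\|_2\lesssim\sqrt{\log n}$, and hence $\mathbb E\rho_n\le\sqrt{\tau_0}+o(1)$. Lemmas A.1 and A.2 give $\mathbb E\hat\sigma_n^2\le1+\epsilon_0+o(1/K)$ and $K(\hat\sigma_n-1)^2\Rightarrow\frac12\chi_1^2$. Apply Fatou's lemma to the identity $2\hat\sigma_n=1+\hat\sigma_n^2-(\hat\sigma_n-1)^2$. This yields
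$$\mathbb E\hat\sigma_n\le1+\frac{\epsilon_0}2-\frac1{4K}+o(1/K).$$
Multiplying by $\sqrt{1+\omega}$ and using (12), the relative length is at most $1+(3z^2+\iota+o(1))/(4K)$.

**Step 3: Averaging an arbitrary confidence set over locations.** Fix $r\in(0,1)$, and put $P_\theta=Q_{\theta,-r\epsilon_0}$ and $Q_\theta=Q_{\theta,r\epsilon}$. By Lemma B.2(a), $P_\theta\in\mathcal P_n(\tau_0)$ and $Q_\theta\in\mathcal P_n(\tau)$. Let $\mathcal C$ have coverage at least $1-q$ under $Q_\theta$ for $|\theta|\le1$. With $\varsigma$ as in Lemma B.2(c) for $Q_\theta$, define
$$h(X^\circ)=\frac1{2\varsigma}\int_{-1/2}^{1/2}|\mathcal C(X^\circ+y\mathbf 1)|\,dy,\qquad \tilde h=h(X^\circ)\,1\{|\bar X|\le\delta\},\qquad \delta=n^{-2/5}.$$
Note that $\delta=o(1/K)$ and $Q_0(|\bar X|>\delta)\le2\exp(-cn^{1/5})$.

Let $\Psi(x)=2\Phi(x)-1$, which is concave on $[0,\infty)$. A normal density with standard deviation $\varsigma$ gives mass at most $\Psi(|\mathcal C|/(2\varsigma))$ to a set $\mathcal C$. By Lemma B.2(c), Fubini's theorem and Jensen's inequality,
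$$\int_{\mathbb R}Q_\theta\big(\theta\in\mathcal C,\ |\bar X|\le\tfrac12\big)\,d\theta\le\mathbb E_{Q_0}\int_{-1/2}^{1/2}\Psi\Big(\frac{|\mathcal C(X^\circ+y\mathbf 1)|}{2\varsigma}\Big)dy\le\mathbb E_{Q_0}\Psi(h).$$
Restrict the left side to $|\theta|\le\frac12-\delta$ and use the coverage. This gives
$$\mathbb E_{Q_0}\Psi(\tilde h)\ge\Psi(z)-o(1/K).\tag{13}$$
In the other direction, integrating $\mathbb E_{P_\theta}|\mathcal C|=\mathbb E_{P_0}|\mathcal C(X+\theta\mathbf 1)|$ over $|\theta|\le\frac12+\delta$ gives
$$(1+2\delta)\sup_{|\theta|\le1}\mathbb E_{P_\theta}|\mathcal C|\ge2\varsigma\,\mathbb E_{P_0}\tilde h.\tag{14}$$

**Step 4: A second-order change of measure.** For $y\ge0$, define
$$\psi(y)=\sup_{x\ge0}\Big\{y\,\frac{\Psi(x)-\Psi(z)}{\Psi'(z)}-(x-z)\Big\}.$$
Near $y=1$ the supremum is attained at $x=(z^2+2\log y)^{1/2}$. So $\psi$ is smooth there, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)=1/z$. Since also $\psi(y)\le z+y/\Psi'(z)$, for all $y\ge0$ we have
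$$\psi(y)\le\frac{(y-1)^2}{2z}+C|y-1|^3 .$$

Let $L=dQ_0/dP_0$ and $e=r(\epsilon+\epsilon_0)$. By the definition of $\psi$,
$$\tilde h\ge z+L\,\frac{\Psi(\tilde h)-\Psi(z)}{\Psi'(z)}-\psi(L).$$
Take expectations under $P_0$, and use (13) and Lemma B.2(b). We get $\mathbb E_{P_0}\tilde h\ge z-e^2K/(4z)-o(1/K)$.

Under $P_\theta$ we have $\sigma=1-r\epsilon_0$, while $\varsigma\sqrt n=1+r\epsilon+o(1/K)$. Therefore (12) and (14) give
$$\sup_{|\theta|\le1}\frac{\mathbb E_{P_\theta}|\mathcal C|}{2z\sigma/\sqrt n}\ge1+e-\frac{e^2K}{4z^2}-o(1/K)=1+\Big(r-\frac{r^2}4-o(1)\Big)\frac{z^2}K .$$
Let $r\uparrow1$. ∎

### C.5 Proof of Theorem 3.7

(a) The upper bounds hold on any subclass. By (11), the SGD path of Lemma B.3 and the vector (10) determine each other, through a map that does not depend on $(\theta,e)$. The two models have the same $\theta$ and $\sigma$. The lower bounds in C.1 and C.4 use only $|\theta|\le1$, and leave strict slack in the constraints on $e^2/\lambda$. Choosing $\mu$ large therefore places the SGD models in the required classes.

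(b) Choose $\tau'>0$ with $\mu^{-1/2}+\sqrt{\tau'}<\sqrt\tau$. Let $e=tN^{-1/4}$ and $\lambda=e^2/\tau'$. By Lemma B.2(b) and Le Cam's first lemma, the law of (11) is contiguous to its law at $e=0$. The latter is the one-dimensional problem in the statement. So $\hat\sigma^2=1+o_{\mathbb P}(e)$ under a model in $\mathcal P_n(\tau)$ whose true variance is $(1+e)^2$. ∎

## Appendix D. Proofs of the Propositions

### D.1 Proof of Proposition 3.1

Let $\mu=1/(2\eta)$, $\lambda=T^{-1/2}$ and
$$A_\phi=\mu u_1u_1^\top+\lambda u_2u_2^\top,\qquad u_1=(\cos\phi,-\sin\phi)^\top,\quad u_2=(\sin\phi,\cos\phi)^\top .$$
We compare $\phi=0$ with $\phi=c_0T^{-3/4}$. Let $\xi$ be bivariate normal with mean $0$, unit variances and correlation $1/2$. For this $\lambda$ we have $k_0\asymp\sqrt n$ and $K=\sqrt T$.

If $\alpha\le2/3$, take $f(x,\xi)=\frac12x^\top A_\phi x-\xi^\top x$, $x_0=0$ and $m=0$. If $\alpha>2/3$, add the third coordinate of Lemma B.3 and multiply $\xi$ by $\varphi(x^{(3)})$. The first two coordinates then stay at $0$ up to time $m=\lceil k_0\rceil$. Below, $x_k$ denotes these two coordinates.

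Up to bounded factors, $\mu u_1^\top x_k$ and $\lambda u_2^\top x_k$ are sequences of the form (8), with parameters $\mu$ and $\lambda$. They enter $e_1^\top x_k$ with weights $\cos\phi/\mu$ and $\sin\phi/\lambda$. So (2) holds with $D_k=e_1^\top A_\phi^{-1}\xi_k$, and Lemma B.1(a) gives
$$\mathbb ER_k^2\lesssim(n^\alpha+m)+(\phi/\lambda)^2\big(n^\alpha/\lambda+m+k_0^{2\alpha}\big)\lesssim n^\alpha .$$
As $R_k$ is Gaussian, property 2 follows.

Under $\phi=0$, the same lemma gives
$$\sum_{k\le n}\mathbb E|x_k|^2\lesssim T+K/\lambda^2+k_0\,1\{m=0\}\lesssim T^{3/2}.$$
The last step uses $\sqrt n\lesssim T^{3/2}$ for $\alpha\le2/3$. By the chain rule, the Kullback–Leibler divergence between the two trajectory laws is
$$\tfrac12\sum_{k\le n}\mathbb E\big|S^{-1/2}(A_\phi-A_0)x_{k-1}\big|^2\lesssim\phi^2T^{3/2}=c_0^2 .$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

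Finally, put $e=\mu\phi/\lambda\asymp T^{-1/4}$. Then $\mu A_\phi^{-1}e_1=(1,e)^\top+o(e)$, so the ratio of the two variances is $1+e+o(e)$. Le Cam's two-point argument gives property 3. ∎

### D.2 Proof of Proposition 3.2

Let $\delta_k=x_k-x^*$, $\nu_k=\nabla F(x_{k-1})-\nabla f(x_{k-1},\xi_k)$, $\nu_k^*=-\nabla f(x^*,\xi_k)$ and $b_k=\nabla F(x_{k-1})-A\delta_{k-1}$. Then
$$A\delta_{k-1}=(\delta_{k-1}-\delta_k)/\eta_k+\nu_k-b_k.\tag{15}$$
Expand $|\delta_k|^{2r}$ for an integer $r$, and use strong convexity and Young's inequality. For large $k$, this gives
$$\mathbb E|\delta_k|^{2r}\le(1-c\eta_k)\mathbb E|\delta_{k-1}|^{2r}+C\eta_k^{r+1}.$$
By induction $\|\delta_k\|_p\lesssim\sqrt{\eta_k}$ for every $p$. Hence $\|\nu_k-\nu_k^*\|_p\lesssim\sqrt{\eta_k}$ and $\|b_k\|_p\lesssim\eta_k$.

Put $d_j=1/\eta_{j+1}-1/\eta_j\asymp j^{\alpha-1}$. Summing (15) by parts,
$$A\sum_{j\le k}\delta_{j-1}=\sum_{j\le k}(\nu_j-b_j)-\frac{\delta_k}{\eta_k}+\frac{\delta_0}{\eta_1}+\sum_{1\le j<k}d_j\delta_j .$$
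This shows first that $\|\sum_{j\le k}\delta_j\|_p\lesssim\sqrt k$. A second summation by parts then bounds the last sum by $O_{L^p}(k^{\alpha-1/2})$. With $D_k=u^\top\nu_k^*$, we obtain
$$R_k=-u^\top\delta_k/\eta_k+O_{L^p}\big(k^{\alpha-1/2}+k^{(1-\alpha)/2}+k^{1-\alpha}\big).$$
The term $k^{1-\alpha}$ is absent when $F$ is quadratic. In both cases of the proposition the error is $O_{L^p}(k^{\alpha/2-c})$, so Assumption 1 holds.

Next, (15) gives
$$\frac{\delta_k\delta_k^\top-\delta_{k-1}\delta_{k-1}^\top}{\eta_k}=-A\delta_{k-1}\delta_{k-1}^\top-\delta_{k-1}\delta_{k-1}^\top A+\nu_k\delta_{k-1}^\top+\delta_{k-1}\nu_k^\top+\eta_k\nu_k^*\nu_k^{*\top}+O_{L^p}(\eta_k^{3/2}).$$
Sum over $k\le n$. The left side becomes $O_{L^p}(\log n)$, and the martingale terms become $O_{L^p}(\sqrt T)$. Also $\sum_{k\le n}\eta_k\nu_k^*\nu_k^{*\top}=TS+O_{L^p}(1)$. The map $M\mapsto AM+MA$ is invertible, so
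$$T^{-1}\sum_{k<n}\delta_k\delta_k^\top=\Gamma+O_{L^p}(n^{-c}).$$
Therefore $\rho_n^2\le\tau_w+O_{L^p}(n^{-c})$ for every $p$. Markov's inequality gives Assumption 2. ∎
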